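# Every Auditable Fairness Definition Reduces to Cost-Sensitive Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which definitions of fairness can be enforced by reduction to cost-sensitive classification. An *audit* is an arbitrary test of a classifier's decisions on $q$ random individuals. We show that the most accurate randomized classifier passing an audit with a given probability can be found, up to $\varepsilon$ in error and $\gamma$ in passing probability, with $\exp(O(q^2/\gamma^2))\,\mathrm{poly}(1/\varepsilon)$ calls to a cost-sensitive learner. The bound requires no convexity and is independent of the classifier family, the sample size, and the number of groups. Its exponent is optimal in both $q$ and $\gamma$. Consequently, a definition stated in terms of decisions can be enforced by some learning algorithm if and only if it can be audited, and then a reduction enforces it. When the learner's outputs may be combined nonlinearly, the optimal number of calls falls to $2^{\Theta(q)}$. For audits of group confusion matrices, it becomes polynomial in $q$ and the number of groups.

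## 1 Introduction

Fairness requirements are usually written by people who do not train models. A regulator specifies a test, a court accepts a method of statistical evidence, and a developer must then find an accurate classifier that complies. Agarwal et al. (2018) separated these roles by treating the learning algorithm as a black box and reducing fair classification to cost-sensitive classification. The requirement, however, must be supplied as linear inequalities on conditional moments. Those authors name predictive parity and calibration as requirements outside their template.

In this paper we ask whether the requirement can be a black box too, and whether anything is lost by insisting on a reduction. Earlier extensions of the template fall into two groups.

The first group keeps convexity or nearly keeps it. It covers convex functions of confusion matrices (Narasimhan et al., 2022), parity in a ratio of linear statistics (Celis et al., 2019), and large families of linear constraints accessed through an oracle that finds a violated one (Kearns et al., 2018). Each method depends on the algebraic form of its constraints.

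The second group drops convexity but restricts the groups. Alabi et al. (2018) optimize any Lipschitz function of $K$ group losses by searching a grid of size exponential in $K$. Hu et al. (2023) handle general objectives by post-processing a suitably calibrated predictor, using group membership at prediction time.

We assume only that compliance can be *tested*. The test receives the records of $q$ random individuals, together with the decisions made about them, and may perform any computation. The table gives the number of cost-sensitive calls needed to match the best compliant mixture of classifiers, up to $\gamma$ in passing probability. It omits factors polynomial in $1/\varepsilon$.

| Output | Calls sufficient | Calls necessary for some audit |
|---|---|---|
| Mixture over the classifier family | $\exp(O(q^2/\gamma^2))$ | $\exp(\Omega(q^2/\gamma^2))$ |
| Any classifier | $2^{O(q)}\,\mathrm{poly}(1/\gamma)$ | $2^{\Omega(q)}$ |

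Neither of our reductions needs the protected attribute at prediction time. Because every fair learning algorithm yields a test, we also obtain a completeness theorem: reductions can enforce every definition that any algorithm can. These results describe what is possible in principle. They do not replace faster methods for structured definitions, and we report no experiments.

Several of our tools have precedents. Guessing the optimal solution on a small sample is classical for dense optimization (Goldreich et al., 1998; Arora et al., 1999). Hybrid arguments turn multi-sample tests into single-sample tests in work on outcome indistinguishability (Dwork et al., 2021). Blais & Yoshida (2019) and Dwork & Tankala (2025) describe the structure of sample-testable properties of Boolean functions. In our problem, the solution must also lie in a family that is visible only through an oracle and is far too rich to be learned from the guessed sample.

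Section 2 defines audits. Section 3 presents the two reductions and the completeness theorem. Section 4 gives the lower bounds. All proofs are in the appendices.

## 2 Problem Formulation

An example is a pair $(X,Z)$. The feature vector $X\in\mathcal X$ is what the classifier sees. The *record* $Z\in\mathcal Z$ is what the fairness requirement refers to. Typically $Z=(A,Y)$ consists of a protected attribute and a label, but it may also include some or all of $X$.

A classifier is a map $f:\mathcal X\to[0,1]$. It makes the decision $\hat Y=1$ with probability $f(X)$, independently for each individual. Its error is $\mathrm{err}(f)=\mathbb E[g_{\mathrm{err}}(X,Z,\hat Y)]$ for a given loss with values in $[0,1]$.

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. Let $\Delta$ be the set of finitely supported distributions over $\mathcal H$. We identify $Q\in\Delta$ with the classifier $x\mapsto\sum_hQ(h)h(x)$. We make the usual measurability assumptions.

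### 2.1 Fairness Definitions

**Definition 1 (Audit).** An audit of order $q$ is a function $T:(\mathcal Z\times\{0,1\})^q\to[0,1]$. The *passing probability* of $f$ is
$$\Phi(f)=\mathbb E\,T\big((Z_1,\hat Y_1),\dots,(Z_q,\hat Y_q)\big),$$
where the $q$ individuals are independent.

**Definition 2 (Auditable definition).** A *fairness definition* assigns a disparity $U\ge0$ to each joint law of $(Z,\hat Y)$. We require that rejecting everyone has disparity zero, and that altering the decision with probability $\rho$ changes the disparity by at most $\rho$. A classifier is *fair* if $U(f)=0$. The definition is *auditable* if for every $\varepsilon>0$ there is an audit such that, for every joint law,
$$U=0\ \Rightarrow\ \Phi\ge2/3,\qquad\qquad U>\varepsilon\ \Rightarrow\ \Phi\le1/3.$$

Other Lipschitz constants can be absorbed by rescaling $U$. The law of $Z$ may be restricted throughout to any given family, such as laws with no very small groups.

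**Example 1 (Moment constraints).** Demographic parity and equalized odds over $K$ groups are auditable when each conditioning event has probability at least $p$. Estimating the conditional moments gives an audit of order $O(\log(2K)/(p\varepsilon^2))$.

**Example 2 (Predictive parity for subgroups).** For a family $\mathcal G$ of subgroups, let
$$U=\tfrac14\sup_{G\in\mathcal G}\Big|\mathbb P[\hat Y=Y=1,G]\,\mathbb P[\hat Y=1]-\mathbb P[\hat Y=Y=1]\,\mathbb P[\hat Y=1,G]\Big|.$$
This definition is not convex and may involve infinitely many groups. It has an audit of order $O((1+\mathrm{VC}(\mathcal G))/\varepsilon^2)$.

**Example 3 (Procedures).** An audit need not come from a formula. It may regress the decisions on qualifications and the protected attribute, and then test a coefficient. With $q=2$, it may ask a panel whether accepting one applicant while rejecting another was unjustified.

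### 2.2 Fair Classification

Given an audit and a level $c$, we consider the problem
$$\min_{Q\in\Delta}\ \mathrm{err}(Q)\quad\text{subject to}\quad\Phi(Q)\ge c.\tag{1}$$
We assume it is feasible and write $\mathrm{OPT}$ for the infimum. An *$(\varepsilon,\gamma)$-solution* is a classifier with $\mathrm{err}(f)\le\mathrm{OPT}+\varepsilon$ and $\Phi(f)\ge c-\gamma$. Throughout, $\varepsilon,\gamma,\delta\in(0,1/2]$.

On a training set of $n$ examples, a classifier is a vector in $[0,1]^n$. We write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The empirical quantities $\widehat{\mathrm{err}}(g)$ and $\widehat\Phi(g)$ are defined for every $g\in[0,1]^n$ by drawing examples with replacement. The error is affine in $g$, with slope $\ell_i=g_{\mathrm{err}}(X_i,Z_i,1)-g_{\mathrm{err}}(X_i,Z_i,0)$. Coupling the decisions gives
$$|\widehat{\mathrm{err}}(f)-\widehat{\mathrm{err}}(g)|\le\|f-g\|,\qquad|\widehat\Phi(f)-\widehat\Phi(g)|\le q\|f-g\|.\tag{2}$$

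## 3 Reductions Approach

### 3.1 Cost-sensitive Classification

The oracle $\mathrm{Best}(v)$ takes costs $v\in\mathbb R^n$ and returns a minimizer of $\langle v,h\rangle$ over $h\in\mathcal H$. This is the oracle of Agarwal et al. (2018), with $v_i$ equal to the cost of accepting example $i$ minus the cost of rejecting it. A *reduction* is an algorithm that knows $d$ and otherwise accesses $\mathcal H$ only through this oracle.

### 3.2 Reduction

Since $\widehat\Phi$ need not be concave, its gradient at the current classifier may say nothing about a target $Q^\star$. The gradient *averaged along the segment to $Q^\star$* is more useful, because its inner product with that segment is exactly the difference in passing probability. This average depends on the unknown target. However, an unbiased estimate of it needs only $q-1$ decisions of the target, and these can be guessed.

Let $\Omega=\mathcal Z\times\{0,1\}$. A *context* $\kappa$ consists of a number $t\in(0,1)$, a slot $j\in[q]$, and a pair $(V_k,V_k')\in\Omega^2$ for each slot $k\ne j$. For $\omega\in\Omega$, define
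$$\psi_\kappa(\omega)=\pi q\sqrt{t(1-t)}\;\mathbb E\,T(W_1,\dots,W_q).$$
Here $W_j=\omega$, and every other $W_k$ independently equals $V_k'$ with probability $t$ and $V_k$ otherwise. Note that $0\le\psi_\kappa\le\pi q/2$.

We always draw $j$ uniformly and $t$ from the arcsine density $1/(\pi\sqrt{t(1-t)})$, a choice familiar from fingerprinting codes (Tardos, 2008).

**Lemma 1 (Linearization).** *Let $(V,V')$ be any random pair in $\Omega^2$. Let $\phi$ and $\phi'$ be the expectations of $T$ on $q$ independent copies of $V$ and of $V'$, respectively. Fill a random context $\kappa$ with independent copies of the pair, and set $D=\psi_\kappa(V')-\psi_\kappa(V)$. Then*
$$\mathbb E D=\phi'-\phi,\qquad\mathbb E D^2\le\pi^2q/4.$$

A direct hybrid argument gives second moment $q^2$. The improvement to $O(q)$ is what yields the optimal exponent below.

Our algorithm maintains scores $\theta\in\mathbb R^n$, the probabilities $g_i=1/(1+e^{-\theta_i})$, and a mixture $f\in\Delta$. The vector $g$ exists only on the training set and may depend on the records. The routine Project brings it close to an actual mixture, following Gilbert (1966) and the approximate projections of Kakade et al. (2009).

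> **Algorithm 1: Audit reduction for fair classification**
>
> Set $\zeta=\min\{\varepsilon/3,\ \gamma/(2q)\}$, $\ \eta=\gamma/(\pi^2q)$, $\ R=\lceil56q/\gamma^2\rceil$, and $h_0=\mathrm{Best}(\ell)$.
>
> For each error level $e=\widehat{\mathrm{err}}(h_0)+s\zeta$ with $s=0,\dots,\lceil1/\zeta\rceil$, run $\lceil2^{Rq}\ln(1/\delta)\rceil$ independent trials. A trial starts from $\theta=0$ and $f=h_0$, and repeats these steps $R$ times:
>
> 1. Run Project and add $f$ to the output list.
> 2. Draw $t$ and $j$. For each $k\ne j$, draw a uniform index $i_k$, a bit $B_k\sim\mathrm{Bernoulli}(g_{i_k})$, and a uniform bit $B_k'$ (the *guess*). Let $\kappa$ have the pairs $\big((Z_{i_k},B_k),(Z_{i_k},B_k')\big)$.
> 3. Set $v_i=\psi_\kappa(Z_i,1)-\psi_\kappa(Z_i,0)$ for all $i$, and $\theta\leftarrow\theta+\eta v$.
>
> **Project** repeatedly applies the first rule that fits, with $u=f-g$:
>
> - (a) If $\widehat{\mathrm{err}}(g)>e+\zeta$, set $\theta\leftarrow\theta-\zeta\ell$.
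> - (b) If $\|u\|\le\zeta$, stop.
> - (c) Compute $h=\mathrm{Best}(u)$. If $\langle u,h-g\rangle\ge\|u\|^2/2$, set $\theta\leftarrow\theta+u$.
> - (d) Otherwise set $f\leftarrow f+\frac12\|u\|^2(h-f)$.

**Theorem 1.** *Algorithm 1 makes $\exp(O(q^2/\gamma^2))\,\varepsilon^{-5}\ln(1/\delta)$ oracle calls. For each fixed $Q^\star\in\Delta$, with probability at least $1-\delta$, its list contains a mixture $Q$ with*
$$\widehat{\mathrm{err}}(Q)\le\widehat{\mathrm{err}}(Q^\star)+\varepsilon,\qquad\widehat\Phi(Q)\ge\widehat\Phi(Q^\star)-\gamma.$$

The proof, in Appendix B, shows that guessing is the only reason the number of calls is exponential. Given the decisions of $Q^\star$ on $O(q^2/\gamma^2)$ random examples, one trial at the right error level succeeds with probability at least $1/2$ and makes polynomially many calls. This holds even when $d$ is far larger than the number of revealed decisions.

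### 3.3 Error Analysis

Lemma 1 also controls generalization when it is applied to a sample and an independent copy of that sample.

**Theorem 2.** *For every audit of order $q$, with probability at least $1-\delta$,*
$$\sup_{Q\in\Delta}|\widehat\Phi(Q)-\Phi(Q)|\le\pi\sqrt{\frac{q\big((2q+d)\ln(4n)+\ln(2/\delta)\big)}{2n}}+\frac{q^2}{2n}.$$

Combining the two theorems solves problem (1). Below, $\widetilde O$ hides logarithmic factors, including $\ln(1/\delta)$.

**Theorem 3.** *For every audit of order $q$, a reduction returns an $(\varepsilon,\gamma)$-solution in $\Delta$ with probability at least $1-\delta$, using*
$$n=\widetilde O\!\left(\frac{q(q+d)}{\gamma^2}+\frac d{\varepsilon^2}\right)\text{ examples}\quad\text{and}\quad\exp\big(O(q^2/\gamma^2)\big)\,\varepsilon^{-5}\ln(1/\delta)\text{ calls}.$$
*For fixed $q,\varepsilon,\gamma,\delta$, its remaining work consists of $O(n)$ arithmetic operations and evaluations of the audit, the loss, and the returned classifiers.*

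Call a fairness definition *learnable* if, for every $\varepsilon$, feature space, loss, and family of finite VC dimension, some algorithm with a finite sample size has the following guarantee. On every distribution for which $\Delta$ contains a fair classifier, with probability at least $5/6$, it returns a classifier with $U\le\varepsilon$ whose error exceeds that of each fair member of $\Delta$ by at most $\varepsilon$. The algorithm may know $\mathcal H$ completely, run for any length of time, and output any classifier.

**Theorem 4 (Completeness of reductions).** *For every fairness definition, the following are equivalent.*

1. *It is learnable.*
2. *It is auditable.*
3. *It is learnable by a reduction that outputs a member of $\Delta$, uses $\widetilde O_\varepsilon(d)$ examples, and makes a number of calls depending only on the definition and $\varepsilon$.*

*In (3), $2^{O(q^2)}\varepsilon^{-5}$ calls suffice, where $q$ is the order of the audit at accuracy $\varepsilon$.*

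### 3.4 Stacking

A mixture consults one member of $\mathcal H$ for each decision. Far fewer calls are needed if the final classifier may consult several. A *stacked classifier* is a mixture of circuits of linear threshold gates whose inputs are members of $\mathcal H$.

Our second reduction rests on two facts. First, an audit of order $q$ is determined, up to $\gamma$, by $q^22^q/\gamma^2$ linear statistics. Second, for any $N$ statistics, $\mathrm{poly}(N)$ calls produce stacked classifiers that approximately reproduce every vector of values attainable in $\Delta$.

The second fact is an energy-increment argument in the style of Frieze & Kannan (1999). It combines multiaccurate proxies (Diana et al., 2022) with decision calibration (Zhao et al., 2021), much as in omniprediction (Gopalan et al., 2023; Hu et al., 2023).

**Theorem 5.** *For every audit of order $q$, a reduction returns a stacked $(\varepsilon,\gamma)$-solution with probability at least $1-\delta$, using $L$ calls and $\widetilde O(d)\cdot\mathrm{poly}(L)$ examples, where*
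$$L=2^{O(q)}\,\mathrm{poly}(1/\varepsilon,1/\gamma).$$
*If the record takes at most $K$ values, one may instead take $L=O\big(K^3(q^2/\gamma^2+1/\varepsilon^2)\big)$.*

**Example 4 (Confusion matrices).** When $Z=(A,Y)$, Theorem 5 covers every test of the groups' confusion matrices with a number of calls polynomial in $q$ and the number of groups. The grid of Alabi et al. (2018) is exponential in the number of groups.

**Example 5 (Pairwise judgments).** Every audit of order two, however nonconvex, can be enforced with $\mathrm{poly}(1/\varepsilon,1/\gamma)$ calls.

Theorem 5 bounds calls and examples. Its other computations, which do not involve the oracle, may take exponential time.

## 4 Lower Bounds

In this section a reduction may be randomized and adaptive. It may place arbitrary real costs on arbitrary points of $\mathcal X$, and it sees the entire truth table of each answer. The oracle is exact. Both bounds hold with the loss identically zero.

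**Theorem 6.** *For every $q\ge2$ and $\gamma\le10^{-4}$, there are an audit of order $q$, a level $c$, and a distribution with the following property. Any reduction that, on every feasible family $\mathcal H$, returns $Q\in\Delta$ with $\Phi(Q)\ge c-\gamma$ with probability at least $1/2$ must make $\exp(\Omega(q^2/\gamma^2))$ calls in the worst case. This holds even if it knows the distribution.*

Thus the exponent in Theorem 3 is optimal, although the audit reads only $q$ bits from the classifier. The audit in the proof detects a correlation between two lists of $\Theta(q^2/\gamma^2)$ selection rates, each of which looks random by itself. We draw the lists from the forrelation distribution of Aaronson (2010). We hide them from the oracle by concentration, as in lower bounds for norm maximization (Brieden et al., 2001) and symmetry gaps (Vondrák, 2013).

This audit has only $O(q^2/\gamma^2)$ possible records, so stacking enforces it with polynomially many calls. Other audits are hard for every kind of output.

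**Theorem 7.** *For every $q\ge5$, there are an audit of order $q$ and a bound $d$ with the following property. For any sample size $n$, a reduction with unrestricted output that, on every instance with some $h\in\mathcal H$ satisfying $\Phi(h)=1$, returns $f$ with $\Phi(f)\ge1/2$ with probability at least $1/2$ must make $\Omega\big((4/3)^{q/2}\big)$ calls in the worst case.*

## 5 Conclusion

For definitions stated in terms of records and decisions, the scope of the reductions approach coincides with the scope of learning itself, and both coincide with auditability. We have also determined the worst-case number of calls, up to constants in the exponent, for mixtures and for unrestricted outputs.

Our results do not cover tests that read a classifier's probabilities rather than its decisions, such as tests of metric fairness. Characterizing which of those admit reductions remains open. Finally, our reductions apply equally to weak audits, so the resulting classifier is only as fair as the audit is sound.

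## A Proof of Lemma 1

Place $(V,V')$ in slot $j$. The $q$ slots now hold independent copies of the pair, independent of $(t,j)$. Condition on these pairs.

For $\xi\in\{0,1\}^q$, let $F(\xi)$ be the value of $T$ when slot $k$ holds $V_k'$ if $\xi_k=1$ and $V_k$ otherwise. With independent $\xi_k\sim\mathrm{Bernoulli}(t)$, put
$$I_j(t)=\mathbb E[F\mid\xi_j=1]-\mathbb E[F\mid\xi_j=0].$$
Then $D=\pi q\sqrt{t(1-t)}\,I_j(t)$.

The chain rule gives the Margulis–Russo formula $\frac{d}{dt}\mathbb EF=\sum_jI_j(t)$. Hence
$$\mathbb E_{t,j}D=\int_0^1\sum_jI_j(t)\,dt=F(1,\dots,1)-F(0,\dots,0).$$
Averaging over the pairs proves the first claim.

The variables $(\xi_j-t)/\sqrt{t(1-t)}$ are centered and orthonormal. Their covariances with $F$ are $\sqrt{t(1-t)}\,I_j(t)$. By Bessel's inequality,
$$t(1-t)\sum_jI_j(t)^2\le\mathrm{Var}\,F\le1/4.$$
Thus $\mathbb E_jD^2\le\pi^2q/4$ for every $t$. ∎

## B Proof of Theorem 1

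Let $\mathrm{KL}(Q\|g)$ be the average over $i$ of the relative entropy between $\mathrm{Bernoulli}(Q_i)$ and $\mathrm{Bernoulli}(g_i)$. It is nonnegative, and it is at most $\ln2$ at $\theta=0$. Up to a term independent of $\theta$, it equals
$$\frac1n\sum_i\big(\ln(1+e^{\theta_i})-Q_i\theta_i\big).$$
In particular, it is $1$-Lipschitz in $\theta$ for the maximum norm.

**Lemma 2.** *If $|w_i|\le1$ for all $i$, the update $\theta\leftarrow\theta+w$ changes $\mathrm{KL}(Q\|g)$ by at most*
$$-\langle w,Q-g\rangle+\frac1n\sum_iw_i^2g_i(1-g_i).$$

*Proof.* With $B\sim\mathrm{Bernoulli}(g_i)$, coordinate $i$ changes by $w_i(g_i-Q_i)+\ln\mathbb Ee^{w_i(B-g_i)}$. Apply $e^x\le1+x+x^2$ for $|x|\le1$, followed by $\ln(1+y)\le y$. ∎

**Lemma 3.** *Each use of rule (a) or (c) lowers $\mathrm{KL}(Q\|g)$ by at least $\zeta^2/4$, for every $Q\in\Delta$ with $\widehat{\mathrm{err}}(Q)\le e$. Rule (d) is used at most $4/\zeta^2$ times in succession.*

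*Proof.* In rule (a), $\langle-\zeta\ell,Q-g\rangle>\zeta^2$, and the quadratic term in Lemma 2 is at most $\zeta^2/4$.

In rule (c), optimality of $h$ gives $\langle u,Q-g\rangle\ge\|u\|^2/2$. The quadratic term is at most $\|u\|^2/4$, and $\|u\|>\zeta$.

In rule (d), write $s=\|u\|^2\le1$. Then $\langle u,h-f\rangle<-s/2$, so the new squared distance is at most $s-s^2/2+s^2/4=s-s^2/4$. Therefore $1/s$ grows by at least $1/4$. The rule is used only while $1\le1/s<1/\zeta^2$. ∎

**Number of calls.** Step 3 has $|\eta v_i|\le\gamma/(2\pi)\le1$, so it raises $\mathrm{KL}(h_0\|g)$ by at most $1$. Apply Lemma 3 with $Q=h_0$. A trial uses rules (a) and (c) at most $4(R+1)/\zeta^2$ times, and so makes $O(R/\zeta^4)$ calls. The total is $O(2^{Rq}R\zeta^{-5}\ln(1/\delta))$, which has the stated form.

**An ideal trial.** Choose the level with $\widehat{\mathrm{err}}(Q^\star)\le e\le\widehat{\mathrm{err}}(Q^\star)+\zeta$. Consider a trial in which each guess $B_k'$ is instead drawn from $\mathrm{Bernoulli}(Q^\star_{i_k})$. Call a round *good* if $\widehat\Phi(g)\ge\widehat\Phi(Q^\star)-\gamma/2$ after step 1. By (2), the mixture recorded in a good round satisfies
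$$\widehat\Phi(f)\ge\widehat\Phi(Q^\star)-\gamma/2-q\zeta,\qquad\widehat{\mathrm{err}}(f)\le e+2\zeta.$$
It therefore meets both conclusions of the theorem.

Condition on the state after step 1 of a round that is not good. Apply Lemma 1 to $V=(Z_i,B)$ and $V'=(Z_i,B')$, where $i$ is uniform and, given $i$, the bits $B,B'$ are independent with means $g_i,Q_i^\star$. Then $D=v_i(B'-B)$, and
$$\mathbb P[B\ne B'\mid i]\ge\min\{g_i,1-g_i\}\ge g_i(1-g_i).$$
It follows that
$$\mathbb E_\kappa\langle v,Q^\star-g\rangle>\frac\gamma2,\qquad\mathbb E_\kappa\frac1n\sum_iv_i^2g_i(1-g_i)\le\frac{\pi^2q}4.$$
By Lemma 2, step 3 lowers $\mathrm{KL}(Q^\star\|g)$ in expectation by at least
$$\frac{\eta\gamma}2-\frac{\eta^2\pi^2q}4=\frac{\gamma^2}{4\pi^2q}.$$
Project never raises this quantity, by Lemma 3. Stopping at the first good round and summing the expected decreases gives
$$R\cdot\mathbb P[\text{no good round}]\cdot\frac{\gamma^2}{4\pi^2q}\le\ln2.$$
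Since $4\pi^2\ln2<28$, the ideal trial succeeds with probability at least $1/2$.

**The actual trials.** The two kinds of trial differ only in the law of $R(q-1)$ guesses. The ideal trial therefore has density at most $2^{R(q-1)}$ with respect to an actual trial. Hence an actual trial succeeds with probability at least $2^{-R(q-1)-1}\ge2^{-Rq}$. All trials at this level fail with probability at most $\delta$. ∎

## C Proofs of Theorems 2–4

**Proof of Theorem 2.** We use symmetrization with a quadratic offset (Liang et al., 2015). Assume $q^2\le2n$, since otherwise the bound is trivial.

Let $(X_i',Z_i')_{i\le n}$ be an independent sample, with empirical passing probability $\widehat\Phi'$. Among $q$ indices drawn with replacement, a repetition has probability at most $q^2/(2n)$. Thus
$$|\mathbb E\widehat\Phi'(Q)-\Phi(Q)|\le q^2/(2n).\tag{3}$$

Fix $\lambda>0$. For a context $\kappa$ and $h\in\mathcal H$, put
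$$D_i=\psi_\kappa(Z_i,h(X_i))-\psi_\kappa(Z_i',h(X_i')),\qquad\Gamma_t=\max_{\kappa,h}\frac1n\sum_i(D_i-\lambda D_i^2).$$
The maximum is over $h\in\mathcal H$ and over contexts with parameter $t$ whose records come from the pooled sample and whose decisions are arbitrary. By Sauer's lemma, the number of distinct choices is at most
$$q(4n)^{2(q-1)}(2n+1)^d\le N:=(4n)^{2q+d}.$$

For $Q\in\Delta$, apply Lemma 1 to $V=(Z_i',h(X_i'))$ and $V'=(Z_i,h(X_i))$, with $i$ uniform and $h\sim Q$. Writing $\mathbb ED=\mathbb E[D-\lambda D^2]+\lambda\mathbb ED^2$ gives
$$\widehat\Phi(Q)-\widehat\Phi'(Q)\le\mathbb E_t\Gamma_t+\lambda\pi^2q/4.\tag{4}$$

Swapping the $i$th examples of the two samples preserves their joint law and the set of choices, and it negates $D_i$. For independent uniform signs $\sigma_i$,
$$\mathbb E_\sigma\exp\Big(2\lambda\sum_i(\sigma_iD_i-\lambda D_i^2)\Big)=\prod_i\cosh(2\lambda D_i)\,e^{-2\lambda^2D_i^2}\le1.$$
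Hence $\mathbb E\exp(2\lambda n\Gamma_t)\le N$ for each $t$.

Average (4) over the second sample and apply Jensen's and Markov's inequalities. With probability at least $1-\delta/2$,
$$\sup_Q\big(\widehat\Phi(Q)-\mathbb E\widehat\Phi'(Q)\big)\le\frac{\ln(2N/\delta)}{2\lambda n}+\frac{\lambda\pi^2q}4.$$
The best $\lambda$ makes the right side $\pi\sqrt{q\ln(2N/\delta)/(2n)}$. Repeat the argument for the audit $1-T$ and use (3). ∎

**Proof of Theorem 3.** The loss is an audit of order one with record $(X,Z)$. By Theorem 2, the stated sample size ensures, with probability at least $1-\delta/2$, that throughout $\Delta$
$$|\widehat\Phi-\Phi|\le\gamma/5,\qquad|\widehat{\mathrm{err}}-\mathrm{err}|\le\varepsilon/4.$$

Fix a feasible $Q^\star$ with error at most $\mathrm{OPT}+\varepsilon/4$. Run Algorithm 1 with parameters $(\varepsilon/4,\gamma/5,\delta/4)$. Estimate $\widehat\Phi$ for each listed mixture to within $\gamma/5$ by simulating the audit on the training set, with total failure probability $\delta/4$. By Hoeffding's inequality, the number of simulations does not depend on $n$.

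Among mixtures whose estimate is at least $c-3\gamma/5$, return one of least empirical error. The mixture supplied by Theorem 1 is eligible. The output therefore has $\Phi\ge c-\gamma$ and error at most $\mathrm{OPT}+\varepsilon$. Every step of the algorithm takes $O(n)$ work for fixed parameters. ∎

**Proof of Theorem 4.** Clearly (3) implies (1).

For (2)$\Rightarrow$(3), apply Theorem 3 to the audit at accuracy $\varepsilon$, with $c=2/3$, $\gamma=1/4$, and $\delta=1/6$. Every fair mixture is feasible. The output has $\Phi>1/3$, and hence $U\le\varepsilon$.

For (1)$\Rightarrow$(2), we adapt the passage from learning to testing of Goldreich et al. (1998). Take $\mathcal X=\{0,1\}$, the family $\mathcal H=\{0,\mathrm{id}\}$, and the loss $\mathbf 1\{\hat y\ne x\}$. This family always contains a fair classifier, namely $0$.

The audit treats each decision it sees as the feature $X$, so the law being audited is that of the classifier $\mathrm{id}$. It runs the learner at accuracy $\varepsilon/3$ to obtain $f$. It then uses $O(1/\varepsilon^2)$ further individuals to estimate $\mathrm{err}(f)$ within $\varepsilon/6$, with probability at least $5/6$. It accepts if the estimate is at most $\varepsilon/2$.

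Both stages succeed with probability at least $2/3$; suppose they do. If $U(\mathrm{id})=0$, then $\mathrm{err}(f)\le\varepsilon/3$ and the audit accepts. If $U(\mathrm{id})>\varepsilon$, the Lipschitz condition gives
$$\mathrm{err}(f)\ge U(\mathrm{id})-U(f)>2\varepsilon/3,$$
and the audit rejects. ∎

## D Proof of Theorem 5

Write $\Pi_{\mathcal V}$ for orthogonal projection onto a subspace $\mathcal V\subseteq\mathbb R^n$.

**Lemma 4.** *There is a subspace $\mathcal V$ of dimension at most $q^22^q/\gamma^2$, computable from the audit and the sample, such that for all $f,g\in[0,1]^n$,*
$$\|\Pi_{\mathcal V}(f-g)\|\le\frac{\gamma}{q2^{q/2}}\quad\Longrightarrow\quad|\widehat\Phi(f)-\widehat\Phi(g)|\le\gamma.$$

*Proof.* Fix a slot $j$, and fill the other slots with example indices $\mathbf i$ and decisions $\mathbf b\in\{0,1\}^{q-1}$. Define $\phi_{j,\mathbf i,\mathbf b}\in[-1,1]^n$ as follows. Its $i$th coordinate is the change in $T$ when slot $j$ goes from $(Z_i,0)$ to $(Z_i,1)$.

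Define a positive semidefinite operator $\Sigma$ by
$$\langle u,\Sigma u\rangle=\sum_{j,\mathbf b}\mathbb E_{\mathbf i}\langle\phi_{j,\mathbf i,\mathbf b},u\rangle^2.$$
Its trace is at most $q2^{q-1}$. Put $u=f-g$. Replacing $g$ by $f$ one slot at a time and applying Cauchy–Schwarz gives
$$|\widehat\Phi(f)-\widehat\Phi(g)|\le\sum_j\mathbb E_{\mathbf i}\max_{\mathbf b}|\langle\phi_{j,\mathbf i,\mathbf b},u\rangle|\le\sqrt{q\langle u,\Sigma u\rangle}.\tag{5}$$

Let $\mathcal V$ be spanned by the eigenvectors with eigenvalue above $\gamma^2/(2q)$. The trace bounds its dimension. Since $\|u\|\le1$,
$$\langle u,\Sigma u\rangle\le q2^{q-1}\|\Pi_{\mathcal V}u\|^2+\gamma^2/(2q)\le\gamma^2/q.\qquad∎$$

**Lemma 5.** *Let $\mathcal V$ have dimension $N$, let $\zeta\in(0,1]$, and put $M=\lfloor4N^2/\zeta^2\rfloor$. With $2N(M+1)$ calls, one can construct a finite set of threshold circuits over $\mathcal H$, each with at most $M+1$ nodes, such that every $Q\in\Delta$ has a mixture $f$ of these circuits with $\|\Pi_{\mathcal V}(f-Q)\|\le\zeta$.*

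*Proof.* Take an orthonormal basis $\phi_1,\dots,\phi_N$ of $\mathcal V$, and set $\tau=\zeta/(2\sqrt N)$.

Maintain a list of Boolean functions on $\mathcal X$, initially empty. Let $p_k$ be the projection of $\phi_k$ onto their span on the sample, and let $r_k=\phi_k-p_k$. A *gate* is a function $\mathbf 1\{w(x)>0\}$, where $w$ is a linear combination of listed functions.

While some $\chi$, either a gate or a member of $\mathcal H$, has $|\langle r_k,\chi\rangle|>\tau$ for some $k$, append $\chi$ to the list. Searching $\mathcal H$ takes the $2N$ calls $\mathrm{Best}(\pm r_k)$. Searching the gates takes none. Since $\|\chi\|\le1$, each addition lowers $\sum_k\|r_k\|^2$ by more than $\tau^2$. This sum starts at $N$, so there are at most $M$ additions.

At termination, keep one gate for each pattern that gates induce on the sample. Consider the convex set
$$\big\{(\langle p_k,g\rangle)_{k\le N}:g\in[0,1]^n\big\}.$$
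Every linear functional $\lambda$ is maximized over it by the gate $\mathbf 1\{\sum_k\lambda_kp_k>0\}$. The set is therefore the convex hull of the images of gates.

So each $Q\in\Delta$ has a mixture $f$ of gates with $\langle p_k,f-Q\rangle=0$ for all $k$. The stopping condition gives $|\langle r_k,f-Q\rangle|\le2\tau$. Hence $\|\Pi_{\mathcal V}(f-Q)\|\le2\tau\sqrt N=\zeta$. ∎

**Proof of the theorem.** Adjoin $\ell$ to the subspace of Lemma 4, and apply Lemma 5 with $\zeta=\min\{\varepsilon,\gamma/(q2^{q/2})\}$. Every $Q\in\Delta$ is then matched by a stacked classifier, within $\varepsilon$ in empirical error and $\gamma$ in empirical passing probability. This takes $O(N^3/\zeta^2)$ calls.

If the record takes at most $K$ values, use instead the span of $\ell$ and all functions of the record. Its dimension is at most $K+1$, and it contains every $\phi_{j,\mathbf i,\mathbf b}$. By the first inequality in (5), $\zeta=\min\{\varepsilon,\gamma/q\}$ suffices.

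On $m$ points, each node of a circuit has at most $(m+1)^d+(m+1)^M$ patterns, given the earlier nodes. Thus the class of all circuits with at most $M+1$ nodes has VC dimension $\widetilde O(M(d+M))$. This class contains $\mathcal H$ and does not depend on the sample, so Theorem 2 applies to its mixtures.

Finally, run the construction with tolerances $\varepsilon/4$ and $\gamma/3$, on a sample large enough for uniform deviations of at most $\varepsilon/4$ and $\gamma/3$. Return a mixture of the constructed circuits with least empirical error subject to $\widehat\Phi\ge c-2\gamma/3$. Comparison with a feasible $Q^\star$ of error at most $\mathrm{OPT}+\varepsilon/4$ shows that it is an $(\varepsilon,\gamma)$-solution. ∎

## E Proofs of Theorems 6 and 7

### E.1 Mixtures

We write decisions as signs. Let $m$ be the largest odd integer with $2m\le q$, so $m\ge q/5$. Let $K$ be the largest power of two for which $\rho:=m/\sqrt K>128\gamma$. Then $\rho\le128\sqrt2\,\gamma\le1/32$ and $K=\Theta(q^2/\gamma^2)$. Let $H$ be a symmetric $K\times K$ Hadamard matrix.

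**The distribution.** The record is a uniform group $(s,a)\in\{1,2\}\times[K]$, and we call $s$ its *side*. The feature vector is $(s,a,\xi)$, where $\xi$ is an independent uniform sign.

For a classifier $f$, let $u_a$ and $w_b$ be its mean decisions on the groups $(1,a)$ and $(2,b)$. Define
$$\mathrm{corr}(f)=K^{-3/2}u^\top Hw.$$
Since $H/\sqrt K$ is orthogonal,
$$|\mathrm{corr}(f)|\le\Big(\frac1K\sum_au_a^2\Big)^{1/2}\Big(\frac1K\sum_bw_b^2\Big)^{1/2}.\tag{6}$$

**The audit.** For each of the first $m$ individuals, let $a_i$ be the group index. Let $\alpha_i$ be the decision if the side is 1, and a fresh uniform sign otherwise. Define $b_j$ and $\beta_j$ in the same way from the next $m$ individuals, using side 2. Put
$$S_b=\mathrm{Maj}_i(\alpha_iH_{a_ib}),$$
and accept if $\mathrm{Maj}_j(\beta_jS_{b_j})=1$.

**Lemma 6.** *There is a number $\nu$, depending only on $m$, with $m/2\le\nu^2\le m$, such that every classifier satisfies*
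$$\Big|2\Phi(f)-1-\frac{\nu^2}{4\sqrt K}\,\mathrm{corr}(f)\Big|\le\frac{\rho^2}4.$$

*Proof.* Let $F(x)$ be the expected majority of $m$ independent signs with mean $x$. Then $F(0)=0$ and
$$F'(x)=\nu(1-x^2)^{(m-1)/2},\qquad\nu=m\binom{m-1}{(m-1)/2}2^{-(m-1)}.$$
The standard bounds $\frac1{2\sqrt k}\le\binom{2k}k4^{-k}\le\frac1{\sqrt{2k+1}}$ for $k\ge1$ give the range of $\nu$; for $m=1$, $\nu=1$. Also,
$$0\le\nu-F'(x)\le\sqrt m\min\{1,mx^2\}\le m|x|.$$
Therefore
$$|F(x)|\le\sqrt m\,|x|,\qquad|F(x)-\nu x|\le mx^2/2.\tag{7}$$

Given the first $m$ pairs $(a_i,\alpha_i)$, the signs $\beta_jS_{b_j}$ are independent with mean $\mu=\frac1{2K}\sum_bw_bS_b$. Thus $2\Phi(f)-1=\mathbb EF(\mu)$.

For fixed $b$, the signs $\alpha_iH_{a_ib}$ are independent with mean $x_b=(Hu)_b/(2K)$. So $\mathbb ES_b=F(x_b)$, and orthogonality gives $\frac1K\sum_bx_b^2\le\frac1{4K}$. By (7),
$$\Big|\mathbb E\mu-\frac{\nu\,\mathrm{corr}(f)}{4\sqrt K}\Big|\le\frac m{16K},\qquad(\mathbb E\mu)^2\le\frac m{16K}.$$

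Now fix all pairs except $(a_i,\alpha_i)$. Then $S_b=c_b+p_b\alpha_iH_{a_ib}$ for constants $c_b$ and $p_b\in\{0,1\}$. So $\mu$ is a constant plus
$$\frac{\alpha_i}{2K}\sum_bH_{a_ib}w_bp_b,$$
whose mean square is at most $1/(4K)$. The Efron–Stein inequality gives $\mathrm{Var}\,\mu\le m/(4K)$. Hence $\mathbb E\mu^2\le5m/(16K)$.

Applying (7) to $\mu$, the total error is at most
$$\frac{m^{3/2}}{16K}+\frac{5m^2}{32K}\le\frac{\rho^2}4.\qquad∎$$

**The family.** Let $\mathcal H_0$ consist of classifiers that equal one of $+1,-1,\xi,-\xi$ on each group and are constant on at most $K/4$ groups of each side. Every mixture over $\mathcal H_0$ has $\sum_a|u_a|\le K/4$ and $\sum_b|w_b|\le K/4$. By (6), its correlation is at most $1/4$.

Let $c$ be the least passing probability of a classifier with correlation at least $1/2$. By Lemma 6, every mixture over $\mathcal H_0$ falls short of $c$ by at least
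$$\rho/64-\rho^2/4\ge\rho/128>\gamma.$$

Draw a standard Gaussian vector $G\in\mathbb R^K$. Let $h^\star$ be constant on each group, with $u^\star=\mathrm{sign}(G)$ and $w^\star=\mathrm{sign}(HG)$. Each of these vectors is uniform on $\{\pm1\}^K$. The Gaussian arcsine identity gives
$$\mathbb E[u_a^\star w_b^\star]=\frac2\pi\arcsin\frac{H_{ab}}{\sqrt K},$$
so $\mathbb E\,\mathrm{corr}(h^\star)\ge2/\pi$. Since the correlation is at most $1$, it is at least $1/2$ with probability above $1/4$. Condition on this event and set $\mathcal H=\mathcal H_0\cup\{h^\star\}$. Problem (1) is feasible, and any acceptable output must give weight to $h^\star$.

**Hiding $h^\star$.** The oracle returns a fixed best response from $\mathcal H_0$ unless $h^\star$ is strictly better.

A query amounts to maximizing a linear gain. On side 1, let the constants $\pm1$ gain $\pm y_a$ on group $a$. The better of $\pm\xi$ gains at least zero there. Let $\tau$ be the $(K/4)$th largest $|y_a|$. On this side, $\mathcal H_0$ can gain at least the sum of the $K/4$ largest $|y_a|$, which is
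$$\sum_a(|y_a|-\tau)_++\tau K/4.$$
The gain of $h^\star$ on this side is at most
$$\sum_a(|y_a|-\tau)_++\sum_au_a^\star y_a',$$
where $y_a'$ is $y_a$ clipped to $[-\tau,\tau]$.

Before conditioning, Hoeffding's inequality shows that the second quantity exceeds the first with probability at most $e^{-K/32}$. (If $\tau=0$, it never does.) The same holds on side 2. After conditioning, a fixed query therefore returns $h^\star$ with probability at most $8e^{-K/32}$.

Run a reduction making at most $L$ calls against $\mathcal H_0$ alone. Its queries are independent of $h^\star$. The run against $\mathcal H$ is thus identical, except with probability $8Le^{-K/32}$. A valid output can include at most one classifier outside $\mathcal H_0$, and a fixed classifier equals $h^\star$ with probability at most $4\cdot2^{-K}$. The success probability is at most $8(L+1)e^{-K/32}$. Hence $L\ge e^{K/32}/16-1$. ∎

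### E.2 Unrestricted Outputs

Let $R=\lfloor\frac12(4/3)^{q/2}\rfloor$ and $N=R^2$. A record lists memberships in $N$ overlapping groups. The audit accepts if, for some $j\in[N]$, all $q$ decisions equal the corresponding membership bits for group $j$.

**The instance.** Let $X$ be uniform on $[M]$, where $M$ will be large. For each $x$, independently draw uniform $a(x)\in\{0,1\}^N$ and $\xi(x)\in\mathbb Z_R$. The record is $a(X)$.

For each injection $\sigma:\mathbb Z_R\to[N]$, let
$$h_\sigma(x)=a_{\sigma(\xi(x))}(x),$$
and let $\mathcal H_0$ be the set of these classifiers. Draw $j^\star$ uniformly and set $\mathcal H=\mathcal H_0\cup\{a_{j^\star}\}$. Then $\Phi(a_{j^\star})=1$. We may take $d=\lceil\log_2(N^R+1)\rceil$, which does not depend on $M$.

Suppose the reduction makes $L\le R/4$ calls. As before, the oracle prefers $\mathcal H_0$ in ties.

**The compliant classifier stays hidden.** For a given query, let $\sigma$ enumerate the $R$ indices $j$ for which $a_j$ has least cost. The pointwise average of $h_\sigma$ over the cyclic shifts of $\sigma$ equals the average of those $R$ functions. So $a_{j^\star}$ can strictly beat $\mathcal H_0$ only if $j^\star$ is among these indices.

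The run against $\mathcal H_0$ alone is independent of $j^\star$. It therefore differs from the run against $\mathcal H$ with probability at most $LR/N\le1/4$.

**The other answers do not suffice.** Fix a sequence $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_L)$ and an index $j$. Let $f_{\boldsymbol\sigma}$ be the reduction's output when it is given the answers $h_{\sigma_1},\dots,h_{\sigma_L}$. Define it arbitrarily if there is no output.

Call $x$ *exposed* if it is in the training sample or if $\sigma_l(\xi(x))=j$ for some $l$. At most $L\le R/4$ values of $\xi$ meet the latter condition. For $M\ge16n$, the exposed fraction is thus at most $3/8$, except with probability $e^{-\Omega(M)}$.

Condition on everything except the bits $a_j(x)$ at unexposed points. This fixes $f_{\boldsymbol\sigma}$, while those bits remain independent and uniform. By Hoeffding's inequality, except with probability $e^{-\Omega(M)}$, the decision of $f_{\boldsymbol\sigma}$ agrees with $a_j(X)$ with probability at most
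$$\frac12+\frac3{16}+\frac1{16}=\frac34.$$

The number of pairs $(\boldsymbol\sigma,j)$ does not depend on $M$. For large $M$, this bound holds for all pairs simultaneously with probability at least $7/8$. In that event, the output of the run against $\mathcal H_0$ has
$$\Phi\le N(3/4)^q\le1/4.$$
The reduction therefore succeeds with probability at most $1/4+1/8<1/2$ on average over the instances, and hence on some fixed instance. ∎
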